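# Front-Loading or Boundary Maintenance? Optimal Control of an SEIR Epidemic with Prevalence-Scaled Suppression Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when suppression should be applied if its cost is proportional to prevalence, in the SEIR problem with delayed vaccination and limited capacity posed by Moosavi Ramezanzadeh. We prove that, for given undiscounted budgets of suppression and vaccine doses, spending both as early as possible minimizes the peak and the total number of infections simultaneously. For the discounted problem we assume positive infection and suppression costs and, when capacity is a hard constraint, strict feasibility. If the discount rate is small enough, every optimal policy consists of at most one initial lockdown and one vaccination campaign, and reaches a hard limit at no more than two instants. Without a vaccine, and outside one critical cost ratio, this policy produces either the fewest or the most infections that the hard limit permits. At any positive discount rate, an optimal trajectory held at a hard limit must later fall below it and return. We give explicit conditions under which such trajectories occur in the model without a vaccine.

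## 1. Introduction

A recurring prescription for an epidemic that threatens hospital capacity is to wait, intervene when the limit comes into view, and hold infections at the limit until herd immunity. For SIR models in which suppression is charged per unit of time, policies of this kind were derived by Miclo, Spiro and Weibull [11], Avram, Freddi and Goreac [3], and Freddi and Goreac [7].

Moosavi Ramezanzadeh [1] studies an SEIR model with delayed vaccination and a different price: suppression effort $h$ costs $c_H\,i\,h$, where $i$ is prevalence. That paper proves that optimal controls exist and computes the feedback on a *boundary-maintenance arc*, an interval on which $i$ equals capacity. It does not determine whether an optimal trajectory contains such an arc. Under this price, suppression is cheap when cases are few and dearest at capacity. We therefore ask when it should be bought, and whether holding at capacity is ever optimal.

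First, we show that under undiscounted budgets there is no trade-off in timing. Spending both budgets as early as possible minimizes the peak, the total number of infections and the overload penalty at once (Theorem 2.2).

Second, we treat the discounted problems of [1], assuming positive infection and suppression costs and a strictly feasible hard constraint. For small discount rates, *every* optimal policy, penalized or constrained, is front-loaded. A hard limit is then reached at most twice, so there is no boundary-maintenance arc (Theorem 3.7).

Third, we solve the hard-constrained problem without a vaccine for small discount rates. Apart from one critical cost ratio, the unique optimum either suppresses forever or *maximizes* total infections among all feasible policies (Theorem 3.8).

Finally, we consider arbitrary positive discount rates. Under the hard constraint, a boundary-maintenance arc is always followed by a dip and a second peak at capacity, after a gap with an explicit lower bound (Corollary 3.6). Without a vaccine, we give explicit conditions under which the arc occurs (Theorem 3.9).

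The closest earlier results on early action are those of Behncke [4], without a capacity constraint, and of Hansen and Day [8], for SIR isolation and vaccination with limited resources. Della Rossa, Freddi and Goreac [5] prove a single-switch theorem under a capacity constraint, for undiscounted SIR with vaccination as the only control. For state-constrained SEIR models, Maurer and de Pinho [9] compute vaccination policies numerically, and Esterhuizen, Lévine and Streif [6] describe the feasible states. Sheffield [13] finds oscillating optimal policies in linearized SEIR when restrictions are charged per unit of time. We know of no earlier structure theorem covering latency, both controls, a delay and a hard constraint together.

**Plan of Paper:** Section 2 proves the comparison theorem. Section 3 derives optimality conditions and the structure of optimal policies. Section 4 evaluates the results at the parameters of [1], and Section 5 concludes.

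**Notation:** Controls are identified up to null sets. The exposed fraction is $e$ and Euler's number is $\mathrm e$. A subscript $\infty$ denotes a limit as $t\to\infty$. An integral $\int_t^\infty$ against a measure is taken over $(t,\infty)$. The constant $C$ may change from line to line.

## 2. Analysis of the Controlled System

With $b:=\beta-h$, the dynamics are
$$
\dot s=-bsi-us,\qquad \dot e=bsi-\sigma e,\qquad \dot i=\sigma e-\gamma i. \tag{1}
$$
A *policy* is a measurable pair $v=(u,h)$ with values in $[0,u_{\max}]\times[0,h_{\max}]$ and with $u=0$ before the delay $t_d$.

**Assumption 2.1 (Parameters).** We take $\sigma,\gamma>0$, $0<h_{\max}<\beta$ and $u_{\max},t_d\ge0$. The initial state satisfies $s_0,i_0>0$, $e_0\ge0$ and $X_0:=s_0+e_0+i_0\le1$.

Put $\tilde\beta:=\beta-h_{\max}$ and $z:=e+i$. By [1, Section 2], every policy has a unique global trajectory, with $s,i>0$, $s$ strictly decreasing, $z\to0$ and $\int_0^\infty(\gamma i+us)\,dt\le1$. From (1), $e>0$ for $t>0$, and
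$$
\dot z=(bs-\gamma)i,\qquad \ddot i+(\sigma+\gamma)\dot i=\sigma\dot z. \tag{2}
$$

Define cumulative prevalence, suppression spending, doses and new infections by
$$
\rho=\int_0^t i,\qquad A=\int_0^t hi,\qquad D=\int_0^t us,\qquad n=\int_0^t bsi.
$$
With $B:=\beta\rho-A$ and $U:=\int_0^tu$, we have
$$
s=s_0\mathrm e^{-B-U}=s_0-n-D,\qquad z=z_0+n-\gamma\rho. \tag{3}
$$
Since $\rho$ is strictly increasing, it can replace time. This is the infection-pressure clock of Sellke [12], and a variant of the time-free representation in [1]. It suits the present cost because $dA/d\rho=h$.

A policy is *front-loaded* if
$$
h=h_{\max}\mathbf 1_{[0,\tau_h)},\qquad u=u_{\max}\mathbf 1_{[t_d,\tau_u)}
$$
for some $\tau_h\in[0,\infty]$ and $\tau_u\in[t_d,\infty]$.

**Theorem 2.2 (Front-loading dominates).** *Fix budgets $\bar A,\bar D\in[0,\infty]$. Let $\hat v$ be the front-loaded policy that stops suppression if and when its spending reaches $\bar A$, and vaccination if and when its doses reach $\bar D$. Let $v$ be any policy with $A_\infty\le\bar A$ and $D_\infty\le\bar D$. Then $\hat\rho_\infty\le\rho_\infty$, and*
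$$
\hat i(\rho)\le i(\rho),\qquad \hat t(\rho)\ge t(\rho)\qquad(0\le\rho<\hat\rho_\infty).
$$
*Consequently, among policies within these budgets, $\hat v$ minimizes both $n_\infty$ and $\max i$. It also minimizes $\int_0^\infty\mathrm e^{-\delta t}\chi(i)\,dt$ whenever $\delta\ge0$ and $\chi(i)/i$ is nonnegative and nondecreasing.*

*Proof.* Work on $[0,\bar\rho]$ with $\bar\rho<\min\{\rho_\infty,\hat\rho_\infty\}$. There $i$ and $\hat i$ are bounded away from zero, and the states and cumulative quantities are Lipschitz in $\rho$. Let $\omega(\rho):=\max_{[0,\rho]}(t-\hat t)\ge0$. Since $\hat A=\min\{h_{\max}\rho,\bar A\}\ge A$, we have $\hat B\le B$.

**Step 1: doses.** We claim that $\hat D\ge D-u_{\max}\omega$. This is clear if $\hat D(\rho)=\bar D$. Otherwise, on $[0,\rho]$,
$$
\hat U=u_{\max}(\hat t-t_d)_+\ge U-u_{\max}\omega(\rho).
$$
Integration by parts gives
$$
\frac{D(\rho)}{s_0}=\int_0^\rho \mathrm e^{-B-U}dU=(1-\mathrm e^{-U(\rho)})\mathrm e^{-B(\rho)}+\int_0^\rho(1-\mathrm e^{-U})\mathrm e^{-B}dB .
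$$
By the first expression, replacing $B$ with $\hat B$ does not decrease this quantity. By the second, whose weights have total mass one, then replacing $U$ with $\hat U$ decreases it by at most $u_{\max}\omega(\rho)$.

**Step 2: infections.** Solving $ds=-s\,dB-dD$ gives
$$
s_0-n(\rho)=D(\rho)+\mathrm e^{-B(\rho)}\Big(s_0-\int_0^\rho \mathrm e^{B}dD\Big)=s_0\mathrm e^{-B(\rho)}+\int_0^\rho D\,\mathrm e^{B-B(\rho)}dB .
$$
The bracket equals $s\mathrm e^B>0$, so replacing $B$ with $\hat B$ does not decrease the middle expression. By the last expression and Step 1, then replacing $D$ with $\hat D$ decreases it by at most $u_{\max}\omega(\rho)$. Hence $\hat z-z=\hat n-n\le u_{\max}\omega$.

**Step 3: closing the comparison.** In the new clock,
$$
\frac{di}{d\rho}=\frac{\sigma z}{i}-\sigma-\gamma,\qquad \frac{dt}{d\rho}=\frac1i.
$$
Where $\hat i>i$, the derivative of $\hat i-i$ is at most $\sigma(\hat z-z)/\hat i\le C\omega$. As $\omega$ is nondecreasing, $\hat i-i\le C\omega$. Thus $d(t-\hat t)/d\rho\le C\omega$ and $\omega(\rho)\le C\int_0^\rho\omega$. Gronwall's lemma gives $\omega=0$, and so $\hat i\le i$.

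If $\hat\rho_\infty>\rho_\infty$, letting $\rho\uparrow\rho_\infty$ would give $\hat i=0$ at a finite time, which is impossible. The remaining claims follow from $n_\infty=\gamma\rho_\infty-z_0$ and $dt=d\rho/i$. ∎

Let $I^*$ be the peak of $i$ under the *maximal policy*, for which $\tau_h=\tau_u=\infty$. Call a policy *feasible* if $i\le I_{\max}$ at all times. Infinite budgets give the following.

**Corollary 2.3 (Feasibility).** *A feasible policy exists if and only if $I^*\le I_{\max}$.*

A *contact* of a feasible trajectory is a time at which $i=I_{\max}$.

**Lemma 2.4 (Contacts).** *Consider a feasible trajectory with $i_0<I_{\max}$.*

1. *If $s>\gamma/\beta$ at a contact, then $h$ does not vanish identically on any one-sided neighborhood of it.*
2. *If $t_1<t_2$ are contacts, then $s(t_1)>\gamma/\beta$ and $h$ is not constant on $(t_1,t_2)$.*

*Proof.* At a contact, $\dot i=0$ and $z=(1+\gamma/\sigma)I_{\max}$. By (2), $bs>\gamma$ on a one-sided neighborhood would force $i>I_{\max}$ there. This proves part 1. If either conclusion of part 2 failed, the same observation and the strict decrease of $s$ would give $bs<\gamma$ on $(t_1,t_2)$. Then $z(t_2)<z(t_1)$, a contradiction. ∎

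## 3. Dynamic Optimization

### 3.1 Problem Formulations

Following [1], and writing $c$ for its coefficient $c_{NH}$, we minimize
$$
J_\delta(v)=\int_0^\infty \mathrm e^{-\delta t}\ell\,dt,\qquad \ell=L_0+\varphi(i),\qquad L_0=c_Hhi+ci+c_Vus .
$$
In the penalized problem, $0\le\kappa<\infty$ and $\varphi(i)=\kappa(i-I_{\max})_+^2$. In the hard-constrained problem, denoted $\kappa=\infty$, we set $\varphi=0$ and allow only feasible policies.

**Assumption 3.1 (Costs and capacity).** Throughout Section 3, $\delta,c,c_H>0$, $c_V\ge0$ and $I_{\max}\in(0,1)$. If $\kappa=\infty$, we also assume $I^*<I_{\max}$.

By Corollary 2.3, the last condition excludes only one feasible value of $I_{\max}$. Both problems have optimal policies [1, Theorems 3.2 and 3.3].

Theorem 2.2 shows that front-loading never increases the undiscounted cost $J_0$. Discounting rewards the postponement of spending, so the case $\delta>0$ needs a different argument.

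Fix an optimal policy and define
$$
V(t)=\int_t^\infty \mathrm e^{-\delta(\xi-t)}\ell\,d\xi,\qquad Z=e+\Big(1+\frac\delta\sigma\Big)i,\qquad k=\frac{\sigma}{(\sigma+\delta)(\gamma+\delta)} .
$$
Along any trajectory,
$$
\dot Z=\delta Z+(bs-k^{-1})i,\qquad Z(t)=\int_t^\infty \mathrm e^{-\delta(\xi-t)}(k^{-1}-bs)\,i\,d\xi. \tag{4}
$$

**Lemma 3.2 (Remaining cost).** *There are $C,\alpha>0$, independent of $\delta$ and of the optimal policy, such that*
$$
ckZ\le V\le Ci,\qquad \mathrm e^{-\delta(\xi-t)}V(\xi)\le \mathrm e^{-\alpha(\xi-t)}V(t)\quad(\xi\ge t).
$$

*Proof.* The lower bound follows from (4). As in [13], the ratio $e/i$ satisfies a Riccati equation,
$$
(e/i)'=bs+(\gamma-\sigma)(e/i)-\sigma(e/i)^2.
$$
Hence $z\le Ci$ for every policy, with $C$ depending only on $\beta,\sigma,\gamma$ and $e_0/i_0$.

Let $z_1:=\frac12\min\{z_0,I_{\max}\}$, and suppose that $z(t)\le z_1$ along some trajectory. By (2),
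$$
-z_0/2\ge z(t)-z_0\ge(\tilde\beta s(t)-\gamma)\rho(t).
$$
Since $\rho\le1/\gamma$, we get $\gamma-\tilde\beta s(t)\ge\gamma z_0/2$. The *safe continuation* $(u,h)=(0,h_{\max})$ therefore gives $\dot z\le-\gamma z_0i/2$. It keeps $z\le z_1$ and costs at most $Cz(t)$.

By optimality, $V\le Cz$ whenever $z\le z_1$. The same bound holds when $z>z_1$, because undiscounted costs are uniformly bounded. Finally, $\dot V=\delta V-\ell\le\delta V-ci\le(\delta-\alpha)V$ for a suitable $\alpha>0$. ∎

### 3.2 Optimality Conditions and Shadow Prices

We need a maximum principle with bounded current-value shadow prices. Its proof combines the usual separation argument with an explicit adjoint formula of the kind used by Aseev and Kryazhimskiy [2]. Given $p=(p_s,p_e,p_i)$, write
$$
q=s(p_e-p_s),\qquad m(q)=\min_{0\le h\le h_{\max}}\{c_Hh+(\beta-h)q\}.
$$

**Proposition 3.3 (Maximum principle).** *There are $p_0\in\{0,1\}$, a finite measure $\mu\ge0$ of compact support, and a bounded right-continuous $p$, with $(p_0,\mu)\ne0$, such that*
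$$
\begin{aligned}
\dot p_s&=\delta p_s+u(p_s-c_V)-bi(p_e-p_s),\\
\dot p_e&=(\delta+\sigma)p_e-\sigma p_i,\\
dp_i&=[(\delta+\gamma)p_i-c-m(q)]\,dt-d\mu .
\end{aligned}\tag{5}
$$
*Almost everywhere,*
$$
h=\begin{cases}h_{\max},&q>c_H,\\0,&q<c_H,\end{cases}\qquad
u=\begin{cases}u_{\max},&p_s>c_V,\ t>t_d,\\0,&p_s<c_V.\end{cases}\tag{6}
$$
*If $\kappa<\infty$, then $p_0=1$ and $d\mu=\varphi'(i)\,dt$. If $\kappa=\infty$, then $\mu$ is carried by the contacts. When $p_0=0$, all cost coefficients in these formulas are replaced by zero.*

*Proof.* In this proof, constants may depend on $\delta$ and on the policies considered.

**Step 1: growth of perturbations.** The ratio $si/e$ has derivative at most $\sigma+\sigma(si/e)-\tilde\beta(si/e)^2$, so it is bounded on $[1,\infty)$. Take a second solution with the same controls on a subinterval of $[1,\infty)$. The logarithms $\Delta=(\Delta_s,\Delta_e,\Delta_i)$ of its ratios to the optimal solution satisfy
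$$
\dot\Delta_s=-bi(\mathrm e^{\Delta_i}-1),\qquad \dot\Delta_e=\frac{bsi}{e}(\mathrm e^{\Delta_s+\Delta_i-\Delta_e}-1),\qquad \dot\Delta_i=\frac{\sigma e}{i}(\mathrm e^{\Delta_e-\Delta_i}-1).
$$
Put $M=\max\{|\Delta_e|,|\Delta_i|\}$. While $|\Delta|\le1$, we have $|\Delta_s|'\le CiM$ and $\dot M\le C|\Delta_s|$. The second bound holds because the terms $\pm(\Delta_i-\Delta_e)$ pull the component of larger modulus toward zero. Apply Gronwall's lemma to $|\Delta_s|+\alpha M/(4C)$ and use $\int i\le1/\gamma$. As long as $|\Delta|\le1$, this gives
$$
|\Delta(\xi)|\le C\mathrm e^{\alpha(\xi-t)/4}|\Delta(t)|\qquad(1\le t\le\xi). \tag{7}
$$
The linearized flow inherits this bound. Lemma 3.2 and integration by parts also give
$$
\int_t^\infty \mathrm e^{(\alpha/4-\delta)(\xi-t)}\ell\,d\xi\le\tfrac43V(t). \tag{8}
$$

**Step 2: variations.** Choose $T_1\ge1$ with $z\le z_1/2$ on $[T_1,\infty)$. Let $\bar v$ be a policy equal to $v$ outside a bounded interval. Let $v^\varepsilon$ equal $v+\varepsilon(\bar v-v)$ until $N_\varepsilon=(2/\alpha)\ln(1/\varepsilon)$, and the safe continuation afterwards.

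By (7), $|\Delta(t)|\le C\varepsilon \mathrm e^{\alpha t/4}\le C\sqrt\varepsilon$ on $[1,N_\varepsilon]$. Hence $z^\varepsilon\le z_1$ on $[T_1,\infty)$ for small $\varepsilon$. By Lemma 3.2, both policies have discounted cost $O(\varepsilon^2)$ after $N_\varepsilon$. Dominated convergence, justified by (8), yields
$$
J_\delta(v^\varepsilon)=J_\delta(v)+\varepsilon J'+o(\varepsilon).
$$
Here $J'$ is the linearized cost, computed from the linearized state $\zeta$ in the direction $\bar v-v$.

If $\kappa<\infty$, then $J'\ge0$. If $\kappa=\infty$, the pairs $(J',\,i+\zeta_i-I_{\max})$ form a convex subset of $\mathbb R\times C[0,T_1]$. No pair is strictly negative in both components, since $v^\varepsilon$ would then be feasible and cheaper than $v$. Separation gives nonnegative $(p_0,\mu)\ne0$ such that, for every $\bar v$,
$$
p_0J'+\int \mathrm e^{-\delta t}(i+\zeta_i-I_{\max})\,d\mu\ge0 .
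$$
Taking $\bar v=v$ shows that $\mu$ is carried by the contacts. We rescale so that $p_0\in\{0,1\}$.

**Step 3: the adjoint.** Let $\Phi(\xi,t)$ be the linearized flow of $x=(s,e,i)$. Set
$$
p(t)=\int_t^\infty \mathrm e^{-\delta(\xi-t)}\Phi(\xi,t)^{\top}\big[p_0\nabla_xL_0\,d\xi+(0,0,1)^{\top}d\mu\big],
$$
which converges by (7) and (8). Variation of constants turns the inequalities of Step 2 into
$$
\int_0^\infty \mathrm e^{-\delta t}\big[(\bar h-h)\,i\,(p_0c_H-q)+(\bar u-u)\,s\,(p_0c_V-p_s)\big]dt\ge0 .
$$
This gives (6), and differentiating $p$ gives (5).

**Step 4: boundedness.** Since $|x_j\partial_jL_0|\le L_0$, (7) and (8) give $|x_jp_j|\le CV\le Ci$ for large $t$. Thus $p_i$ is bounded, while $ep_e\to0$ and $sp_s\to0$. Because $\mathrm e^{-\sigma t}\le Ce(t)$ for $t\ge1$, integrating (5) gives $p_e(t)=\sigma\int_t^\infty \mathrm e^{-(\delta+\sigma)(\xi-t)}p_i\,d\xi$, which is bounded. Similarly,
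$$
s(t)p_s(t)=\int_t^\infty \mathrm e^{-\delta(\xi-t)}(p_0c_Vus+bsi\,p_e)\,d\xi. \tag{9}
$$
Since $\int_t^\infty(us+bsi)\le s(t)$, the function $p_s$ is bounded too. ∎

Now define
$$
y=\sigma(p_i-p_e),\qquad \pi=us(p_s-c_V)\ge0,\qquad d\nu=i\,d\mu-\varphi(i)\,dt\ge0 .
$$
The measure $\nu$ is carried by $\{i\ge I_{\max}\}$. From (5),
$$
\dot p_e=\delta p_e-y,\qquad \dot q=(\delta-u)q-sy-\pi. \tag{10}
$$
The next lemma represents $y$ through the positive kernel
$$
G(t,\xi)=\frac{\sigma\, i(t)}{i(\xi)^2}\,\mathrm e^{-a(\xi-t)},\qquad a=\delta+\sigma+\gamma .
$$
Since $i\ge i_0\mathrm e^{-\gamma t}$, we have $\mathrm e^{-at}/i\to0$. Differentiating $\mathrm e^{-at}/i$ then shows that $\int_t^\infty G(t,\xi)Z(\xi)\,d\xi=1$.

**Lemma 3.4 (Signs of the shadow prices).** *We have $p_0=1$ and $p_s,p_e,q>0$. Moreover,*
$$
y(t)\ge\int_t^\infty G(t,\xi)\,[\delta V\,d\xi+d\nu]\ge\delta ck . \tag{11}
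$$
*The first inequality is an equality if $u_{\max}=0$.*

*Proof.* Until Step 3 we allow $p_0=0$, in which case the cost coefficients, $\ell$ and $V$ are read as zero.

**Step 1: the Hamiltonian.** Put $g=c+m(q)-\gamma p_i$. The minimized Hamiltonian is
$$
\mathcal H=ig+ey+\varphi(i)-\pi .
$$
An absolutely continuous function has zero derivative almost everywhere on each level set. Hence (6) gives $(m(q))'=b\dot q$ and $\dot\pi=u\,(s(p_s-c_V))'$ almost everywhere. Using (5) and (10),
$$
\begin{aligned}
dy&=[(\delta+\sigma)y-\sigma g]\,dt-\sigma\,d\mu,\\
dg&=[(\delta+\gamma)g-\delta(c+c_Hh)-b(sy+uq+\pi)]\,dt+\gamma\,d\mu,\\
\dot\pi&=\delta(\pi+c_Vus)-bi(uq+\pi).
\end{aligned}
$$
The function $\pi=u_{\max}\mathbf 1_{\{t\ge t_d\}}s(p_s-c_V)_+$ is locally absolutely continuous except for a possible upward jump at $t_d$.

In $d\mathcal H$, the terms $-\dot i\,d\mu+\varphi'(i)\dot i\,dt$ sum to zero. For $\kappa=\infty$ this is because $\dot i=0$ at contacts. What remains is $\dot{\mathcal H}=\delta(\mathcal H-\ell)$, with a possible downward jump at $t_d$. Away from $t_d$, the bounded function $\mathcal H-\delta V$ therefore solves $f'=\delta f$. It vanishes after $t_d$ and is nonnegative before. If $u_{\max}=0$, it vanishes everywhere. This is a form of Michel's identity [10].

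**Step 2: the representation.** Substituting $g=(\mathcal H+\pi-\varphi-ey)/i$ gives
$$
dy=\Big(a+\frac{\dot i}{i}\Big)y\,dt-\frac\sigma i\,[(\mathcal H+\pi)\,dt+d\nu]. \tag{12}
$$
Multiply by $\mathrm e^{-at}/i$ and integrate to infinity. This yields $y=\int_t^\infty G\,[(\mathcal H+\pi)\,d\xi+d\nu]$. Step 1 and $V\ge ckZ$ now give (11).

**Step 3: signs.** The functions $p_e$ and $q\mathrm e^U=s_0\mathrm e^{-B}(p_e-p_s)$ are bounded, so (10) gives
$$
p_e(t)=\int_t^\infty \mathrm e^{-\delta(\xi-t)}y\,d\xi,\qquad q(t)=\int_t^\infty \mathrm e^{-\delta(\xi-t)+U(\xi)-U(t)}(sy+\pi)\,d\xi .
$$
If $p_0=1$, these formulas, (9) and (11) prove positivity.

Suppose that $p_0=0$, and let $T'=\max\operatorname{supp}\mu$. This is a contact, so $T'>0$. By (11), $y\ge0$, with strict inequality before $T'$. Hence $q,p_s>0$ before $T'$. By (6), the policy is maximal until the contact $T'$, contradicting $I^*<I_{\max}$. ∎

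### 3.3 Restrictions on Boundary-Maintenance Arcs

Say that $h$ *steps down* on an interval if it equals $h_{\max}$ up to some time and $0$ afterwards. Either part may be empty. Define the nonincreasing function
$$
\Theta(t)=\sup\Big\{\int_t^\xi \mathrm e^{(\sigma+\gamma)(\xi-r)}\frac{i(\xi)^2}{i(r)^2}\,dr:\ \xi\ge t,\ i(\xi)\ge I_{\max}\Big\},\qquad\sup\emptyset:=0 .
$$

**Theorem 3.5 (Monotonicity of suppression).** *For every $\delta>0$ and $\kappa\in[0,\infty]$, every optimal policy has the following properties.*

1. *Suppression steps down on any interval where $u+\delta cks/c_H>\delta$ almost everywhere. In particular, this holds on any interval where $u\ge\delta$.*
2. *If $\delta\Theta(t_0)\le1$, then $\dot q<-uq$ almost everywhere on $[t_0,\infty)$, and suppression steps down there.*

*Proof.* By (10) and (11),
$$
\dot q\le(\delta-u)q-\delta cks. \tag{13}
$$
Under the hypothesis of part 1, this makes $\mathrm e^{U-\delta t}(q-c_H)$ strictly decreasing, and (6) applies.

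For part 2, put $P=ep_e+ip_i$. From (5),
$$
dP=[\delta P-(c+c_Hh)i+bsi\,p_s]\,dt-i\,d\mu,\qquad \dot p_e=\Big(a+\frac{\dot i}{i}\Big)p_e-\frac{\sigma P}{i}.
$$
Since $P$ and $p_e$ are bounded and $p_s>0$,
$$
P(r)\le V(r)+\int_r^\infty \mathrm e^{-\delta(\xi-r)}d\nu(\xi),\qquad p_e(t)=\int_t^\infty G(t,r)P(r)\,dr .
$$
Subtract $\delta p_e$ from (11). The terms containing $V$ cancel, and Fubini's theorem gives
$$
y(t)-\delta p_e(t)\ge\int_t^\infty G(t,\xi)\Big[1-\delta\int_t^\xi \mathrm e^{(\sigma+\gamma)(\xi-r)}\frac{i(\xi)^2}{i(r)^2}\,dr\Big]d\nu(\xi).
$$
For $t\ge t_0$ the bracket is nonnegative on the support of $\nu$, so $\dot p_e\le0$. Finally, (10) can be rewritten as
$$
\dot q=s\dot p_e-\delta sp_s-uq-\pi,
$$
and the right side is less than $-uq$. ∎

**Corollary 3.6 (Every arc is followed by a rebound).** *Let $\kappa=\infty$, and suppose that an optimal trajectory has a contact. Then its last contact $T$ is isolated. If the trajectory has a boundary-maintenance arc $[t_0,t_1]$ with $t_0<t_1$, then:*

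1. *$u<\delta$ almost everywhere on the arc, and $c<\beta c_H(1+\delta/\gamma)(1+\delta/\sigma)$;*
2. *$T>t_1$, and*
$$
\delta\int_0^{T-t_1}\mathrm e^{(\sigma+\gamma)(T-t_1-r)+2\gamma r}\,dr\ge1. \tag{14}
$$

*Proof.* For $t\le T$, the supremum defining $\Theta(t)$ is attained at $\xi=T$. Thus $\Theta$ is continuous and $\Theta(T)=0$. By Theorem 3.5, $h$ steps down on some $[T-\varepsilon,\infty)$. Lemma 2.4 allows at most two contacts there, so $T$ is isolated.

On an arc, (2) gives $h=\beta-\gamma/s$, which is strictly decreasing. In the interior of the arc we therefore have $0<h<h_{\max}$, $s>\gamma/\beta$ and $q\equiv c_H$. Then (13) gives $0\le u\le\delta(1-cks/c_H)$, which proves part 1.

If $\delta\Theta(t_1)<1$, then $h$ would step down on a neighborhood of $t_1$, which is incompatible with the arc. Hence $\delta\Theta(t_1)\ge1$. Inserting $i(t_1+r)\ge I_{\max}\mathrm e^{-\gamma r}$ gives (14). ∎

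### 3.4 Optimal Policies of a Patient Planner

**Theorem 3.7 (One lockdown and one campaign).** *Fix all data other than $\delta$, including $t_d$ and $\kappa\in[0,\infty]$. There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$, every optimal policy is front-loaded. If $\kappa=\infty$, its trajectory has at most two contacts.*

*Proof.* All constants in this proof are independent of $\delta$ and of the optimal policy.

**Step 1: suppression.** For $\delta\le\alpha/2$, Lemma 3.2 and $kZ\ge i/(\gamma+\delta)$ give
$$
i(\xi)\le C\mathrm e^{-\alpha(\xi-t)/2}\,i(t)\qquad(\xi\ge t). \tag{15}
$$
Hence $i<I_{\max}$ after a fixed time $T_0$. Since $i\ge i_0\mathrm e^{-\gamma t}$,
$$
\Theta(0)\le T_0\mathrm e^{(\sigma+3\gamma)T_0}/i_0^2 .
$$
For small $\delta$, Theorem 3.5 shows that $h$ steps down on $[0,\infty)$ and that $q\mathrm e^U$ is decreasing. Lemma 2.4 then bounds the number of contacts by two.

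**Step 2: vaccination.** Put $w=p_e-p_s=q\mathrm e^{U+B}/s_0>0$. Since $B\le\beta/\gamma$, Step 1 gives $w(\xi)\le \mathrm e^{\beta/\gamma}w(t)$ for $\xi\ge t$. By (5) and (6), $\dot p_s\ge\delta p_s-biw$. Using (15),
$$
p_s(t)\le\int_t^\infty biw\,d\xi\le C_1\,i(t)w(t).
$$
If $\delta<\tilde\beta/C_1$, then $\delta p_s<biw$, and (5) gives $\dot p_s<u(p_s-c_V)$. Thus $\mathrm e^{-U}(p_s-c_V)$ is strictly decreasing, and (6) gives the required form of $u$. ∎

Without a vaccine, the release time can be identified exactly. Let $u_{\max}=0$ and $\kappa=\infty$, and write $h_\tau=h_{\max}\mathbf 1_{[0,\tau)}$. Let $\tau^\dagger\in[0,\infty]$ be the least $\tau$ for which $h_\tau$ is feasible; it exists by continuous dependence. Let $s^+$ and $s^-$ be the final susceptible fractions under $h_\infty$ and $h_{\tau^\dagger}$.

**Theorem 3.8 (The fewest or the most infections).** *Let $u_{\max}=0$ and $\kappa=\infty$. If $\tau^\dagger=\infty$, then $h_\infty$ is the unique optimum for all small $\delta$. If $\tau^\dagger<\infty$, then $s^-<s^+$, every feasible policy has $s^-\le s_\infty\le s^+$, and*
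$$
\Lambda:=\gamma\,\frac{\ln(s^+/s^-)}{s^+-s^-}-\beta>0 .
$$
*In this case, for all sufficiently small $\delta$:*

1. *if $c/c_H>\Lambda$, the unique optimum is $h_\infty$, which minimizes total infections;*
2. *if $c/c_H<\Lambda$, the unique optimum is $h_{\tau^\dagger}$, which maximizes total infections among feasible policies.*

*Proof.* The case $\tau^\dagger=\infty$ follows from Theorem 3.7. Assume $\tau^\dagger<\infty$.

**Step 1: final sizes.** By (3), every policy has $\rho_\infty=(X_0-s_\infty)/\gamma$ and
$$
A_\infty=f(s_\infty),\qquad f(x):=\ln(x/s_0)+\beta(X_0-x)/\gamma .
$$
The function $f$ is strictly increasing on $(0,\gamma/\beta]$. Under $h_\tau$ with $\tau<\infty$ we have $s_\infty<\gamma/\beta$, since otherwise $z$ would increase after $\tau$. The spending of $h_\tau$ increases strictly with $\tau$. Hence its final susceptible fraction increases strictly with finite $\tau$, and $f(s^+)>f(s^-)$.

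Theorem 2.2 gives $s_\infty\le s^+$ for every policy. It follows that $s^-<s^+$ and $\Lambda>0$. Given a feasible policy, the front-loaded policy with the same budget is feasible and spends no more. Therefore $f(s_\infty)\ge f(s^-)$, which implies $s_\infty\ge s^-$.

**Step 2: a concave cost.** Put $F_\delta(x)=c_H\ln x-(c+\beta c_H)kx$, where $k=1/\gamma$ when $\delta=0$. From $hi=\beta i+(\ln s)'$ and (4),
$$
\ell=(c+\beta c_H)k(\delta Z-\dot Z)+(F_\delta(s))'.
$$
Up to additive constants independent of the policy, we thus have
$$
J_\delta=\delta\int_0^\infty \mathrm e^{-\delta t}F_\delta(s(t))\,dt,\qquad J_0=F_0(s_\infty). \tag{16}
$$
The function $F_0$ is strictly concave, and
$$
F_0(s^+)-F_0(s^-)=(s^+-s^-)(c_H\Lambda-c)/\gamma .
$$
For $c/c_H\ne\Lambda$, its unique minimizer on $[s^-,s^+]$ is therefore the endpoint named in the theorem.

By Theorem 3.7, any optimum for small $\delta$ has the form $h_{\tau_\delta}$. By (15) and $J_\delta\le J_0$,
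$$
J_0(h_{\tau_\delta})\le J_\delta(h_{\tau_\delta})+C\delta\le\min J_0+C\delta,
$$
where the minimum is over feasible policies. So the final susceptible fraction of $h_{\tau_\delta}$ tends to that endpoint as $\delta\to0$.

**Step 3: the limit is attained.** Let subscripts indicate the release time. For $\tau<\tau'$, Theorem 2.2 gives $\rho_{\tau'}(t)\le\rho_\tau(t)$. As a function of $\rho$, $B$ is increasing and is no larger under $h_{\tau'}$. Hence $s_{\tau'}(t)\ge s_\tau(t)$, with strict inequality for $t>\tau$.

In case 1, concavity gives $F_0'(s^+)<0$. For small $\delta$, the function $F_\delta$ is then strictly decreasing on $[s_{\tau_\delta}(\infty),s_0]$. If $\tau_\delta$ were finite, (16) would make $h_\infty$ strictly cheaper.

In case 2, $F_0'(s^-)>0$, and Step 1 gives $\tau_\delta\to\tau^\dagger$. Choose $T_2>\tau^\dagger+1$ with $F_0'(s_{\tau^\dagger}(T_2))>0$. For small $\delta$ and $\tau\ge\tau^\dagger$ close to $\tau^\dagger$, the derivative $F_\delta'$ has a fixed positive lower bound on $(0,s_\tau(T_2)]$. For $t\ge T_2$,
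$$
\ln\frac{s_\tau(t)}{s_{\tau^\dagger}(t)}=\beta\big(\rho_{\tau^\dagger}(t)-\rho_\tau(t)\big)+h_{\max}\int_{\tau^\dagger}^\tau i_\tau\ \ge\ h_{\max}i_0\mathrm e^{-\gamma T_2}(\tau-\tau^\dagger).
$$
Also $s_{\tau^\dagger}\ge s^->0$, and $|s_\tau-s_{\tau^\dagger}|\le C(\tau-\tau^\dagger)$ on $[0,T_2]$. By (16), there is a fixed $\eta>0$ such that
$$
J_\delta(h_\tau)-J_\delta(h_{\tau^\dagger})\ge(\eta\, \mathrm e^{-\delta T_2}-C\delta)(\tau-\tau^\dagger).
$$
Hence $\tau_\delta=\tau^\dagger$ for small $\delta$. ∎

### 3.5 Existence of Boundary-Maintenance Arcs

A *single finite lockdown* is a control $h_{\max}\mathbf 1_{[t',t'']}$ with $0\le t'\le t''<\infty$.

**Theorem 3.9 (Holding at capacity).** *Let $u_{\max}=0$ and $\kappa=\infty$, and suppose that no single finite lockdown is feasible. Assume that $k^{-1}>\tilde\beta s_0$ and*
$$
\theta:=\frac{s_0(c/c_H+h_{\max})}{k^{-1}-\tilde\beta s_0}<1-\frac{\beta I_{\max}}{\sigma+\delta}. \tag{17}
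$$
*These two inequalities hold for all large $\delta$. Then every optimal control has the five successive phases*
$$
0,\qquad h_{\max},\qquad \beta-\gamma/s,\qquad h_{\max},\qquad 0,
$$
*of which only the first may be empty. The third is a boundary-maintenance arc. There is exactly one further contact, and it lies in the fifth phase.*

*Proof.* By Corollary 2.3, permanent suppression is a feasible continuation at every time. Estimating its cost with (4) gives $V\le\theta c_HZ/s_0$.

**Step 1: intervals without contacts.** Put $Y=sy-\delta c_H$. On such an interval, (12) reads $\dot y=\sigma(Zy-\delta V)/i$. Therefore
$$
\dot Y=\Big(\frac{\sigma Z}{i}-bi\Big)Y+\delta\Big[\frac{\sigma Z}{i}\Big(c_H-\frac{sV}{Z}\Big)-bic_H\Big].
$$
The square bracket is at least $c_H[(\sigma+\delta)(1-\theta)-\beta I_{\max}]>0$. So $Y$ has at most one zero, where it passes from negative to positive. By (10),
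$$
\big(\mathrm e^{-\delta t}(q-c_H)\big)'=-\mathrm e^{-\delta t}Y.
$$
Thus $h=h_{\max}$ on one subinterval, possibly empty, and $h=0$ on the rest.

**Step 2: the last contact.** If there is no contact after $t$, the equality in (11) gives $y\le\delta\theta c_H/s_0$ on $[t,\infty)$. There $q\le sp_e\le\theta c_H<c_H$. Since $h\equiv0$ is infeasible, a last contact $T$ exists. By continuity of $q$, $h=0$ on some $[T-\varepsilon,\infty)$.

**Step 3: the other contacts.** If $T$ were the only contact, Step 1 would make $h$ a single finite lockdown. By Corollary 3.6, the earlier contacts therefore form a nonempty compact set $K$. By Lemma 2.4, $s>\gamma/\beta$ on $K$.

On a gap between two points of $K$, Step 1 and Lemma 2.4(1) would force $h\equiv h_{\max}$, contradicting Lemma 2.4(2). Thus $K=[t_0,t_1]$. Step 1 and Lemma 2.4(1) also give the phases $0,h_{\max}$ before $t_0$ and $h_{\max},0$ after $t_1$. If $t_0=t_1$, the control would again be a single finite lockdown. Hence $t_0<t_1$. ∎

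**Remark 3.10 (The hypotheses can be met).** Fix $s_0<1$ with $\tilde\beta s_0<\gamma<\beta s_0$. Take $e_0=0$ and $i_0=I_{\max}/2$, with $I_{\max}$ small. Permanent suppression makes $z$ decrease, so $I^*<I_{\max}$.

Suppose a single finite lockdown were feasible. The Riccati bound gives $z\le CI_{\max}$. While $s\ge s_1:=(s_0+\gamma/\beta)/2$, the slope $dz/ds=\gamma/(bs)-1$ has constant sign and is bounded away from zero on each of the three phases. So $s$ falls by only $O(I_{\max})$ and never reaches $s_1$. Then $z$ increases forever after release, a contradiction.

This epidemic is therefore suppressed forever when $\delta$ is small, and held at capacity for a time when $\delta$ is large. Moreover, $k^{-1}>\gamma$ for every $\delta>0$. For a fixed $\delta$, condition (17) thus holds if $s_0$ is close to $\gamma/\beta$ and $c/c_H$ and $I_{\max}$ are small. Hence $\delta_0$ in Theorem 3.7 cannot be chosen independently of the data.

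## 4. Numerical Illustration

We evaluate the formulas above at the parameters of [1]: $\beta=0.5$, $\sigma=0.2$, $\gamma=0.1$, $h_{\max}=0.2$ and $(s_0,e_0,i_0)=(0.9,0.05,0.05)$. Suppose that capacity is a strictly feasible hard constraint.

With $\delta=10^{-4}$ per day, (14) becomes
$$
\mathrm e^{0.3(T-t_1)}-\mathrm e^{0.2(T-t_1)}\ge1000 .
$$
Any boundary-maintenance arc must end more than 23 days before the last peak at capacity, whatever the cost coefficients. No arc can overlap a vaccination campaign at the rate $u=0.05$ used in [1].

Without a vaccine, $s^+$ solves $\ln(s^+/0.9)=-3(1-s^+)$, so $s^+<0.0525<\gamma/\beta$. A sufficiently late release is then feasible, and concavity of $f$ gives $\Lambda>\gamma/s^+-\beta>1.4$. For $c\le1.4\,c_H$, a sufficiently patient planner chooses the feasible policy with the most infections.

The peak reported in [1, Table 1] for $(u,h)\equiv(0.05,0.2)$ is $0.1104$. Given that value, Corollary 2.3 shows that the capacity $I_{\max}=0.10$ used there cannot be met with these control bounds. That experiment is covered by the penalized case of our results.

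## 5. Conclusion and Future Directions

When suppression is priced in proportion to prevalence, the only reason to postpone it is discounting. Under Assumption 3.1, a sufficiently patient planner uses each instrument at most once and as early as possible. Holding at a hard limit can be optimal at higher discount rates, but it is never the last visit to that limit. Theorem 3.8 is also a caution about the objective: with cheap infections and no vaccine, it can select the largest epidemic that the hospitals can absorb.

The threshold $\delta_0$ supplied by our proof is exponentially small in a bound on the duration of the epidemic, and we do not claim that it is sharp. Above it, Theorem 3.5 and Corollary 3.6 restrict the optimal policy but do not classify it in general. Both main arguments also use the fact that there is a single latent stage. Whether front-loading survives for other latent-period distributions is not settled here.
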